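# The Price of a Breakpoint: Cascading Non-Stationary Bandits Whose Best List Rarely Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

User preferences can change far more often than the best ranked list does. Li and de Rijke bounded the regret of cascading non-stationary bandits in terms of the number of breakpoints, and suggested that softmax policies might remove this dependence. We determine how much of it can be removed. Suppose that $K$ of $L\ge 4K$ items are shown for $n$ steps, the environment has $\Upsilon$ epochs, and the benchmark uses $S\le\Upsilon$ lists in turn. For every fixed $K$, the minimax regret is
$$\min\big\{n,\ \sqrt{SLn}+\Upsilon,\ \sqrt{SL^Kn}\big\}$$
up to a factor $O(\ln n)$. For $K\ge2$, the term $\Upsilon$ is unavoidable even if one list is optimal at every step. The middle rate is attained by an efficient algorithm, CascadeStay, whose guarantee does not depend on $K$. We also construct an example in which standard softmax policies have linear regret and CascadeStay does not.

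## 1 Introduction

Online learning to rank improves a ranked list from the clicks that it receives. Cascading bandits [Kveton et al., 2015] model this task for users who read from the top and stop at their first click. Li and de Rijke [2019] allowed the attraction probabilities to jump at unknown *breakpoints*, which divide time into $\Upsilon$ *epochs*. In their regret bounds, and in the later bound of order $\sqrt{\Upsilon Ln\ln n}$ of Wang et al. [2019], the number of epochs multiplies the horizon. Every breakpoint is charged as if the ranking had to be learned again.

Many breakpoints call for no new ranking. When one item is shown, these are free: the softmax policy Exp3.S competes with any sequence that uses $S$ items in turn, however often the rewards change [Auer et al., 2002]. Li and de Rijke close their paper by suggesting that softmax policies may also give breakpoint-free bounds for lists. Running Exp3.S on all lists does give such a bound, but it has order $\sqrt{SL^Kn}$. The question is whether one can keep the dependence $\sqrt L$ and drop $\Upsilon$.

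We show that one cannot, as soon as two items are shown. The dependence on $\Upsilon$ can, however, be made additive. Our contributions are:

1. We prove a lower bound that is linear in $\Upsilon$ until it reaches the cost of treating all lists as separate arms. It holds for the dynamic regret of Li and de Rijke, even if the optimal list never changes (Theorem 2).
2. We propose CascadeStay and bound its regret by $O((\sqrt{SLn}+\Upsilon)\ln n)$, with no assumptions on gaps or on the spacing of breakpoints (Theorem 1). This determines the minimax regret up to a logarithm (Corollary 3).
3. We show that slowly moving policies, including the suggested softmax policies, can pay $L\Upsilon^{1-1/K}$ in place of $\Upsilon$ (Theorem 4).

## 2 Background

Throughout, $[n]=\{1,\dots,n\}$, $u\wedge v=\min\{u,v\}$ and $u_+=\max\{u,0\}$. The harmonic numbers are $H_m=\sum_{j=1}^m1/j$, with $H_0=0$.

### 2.1 Cascade Model

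A list $\mathcal R$ consists of $K$ distinct items of $[L]$. In the cascade model [Craswell et al., 2008], item $a$ is attractive with probability $\alpha(a)$, independently of the other items. The user examines the list in order, clicks the first attractive item, and leaves. A click occurs with probability
$$r(\mathcal R,\alpha)=1-\prod_{a\in\mathcal R}(1-\alpha(a)).$$
This depends only on the set of listed items, so we also apply $r$ to sets.

### 2.2 Cascading Non-Stationary Bandits

An environment is a sequence $\alpha_1,\dots,\alpha_n\in[0,1]^L$, fixed in advance. Its epochs are the maximal intervals on which $\alpha_t$ is constant. At step $t$, a possibly randomized policy shows a list $\mathcal R_t$. Fresh attraction indicators are drawn with means $\alpha_t$, and the policy sees which position was clicked, if any.

## 3 Cascading Bandits with a Switching Oracle

We first separate changes of the environment from changes of the benchmark, and then describe the algorithm.

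### 3.1 Problem Setup

Let $1\le S\le\Upsilon\le n$ be integers, with $n\ge2$. A *$(\Upsilon,S)$-instance* is an environment with at most $\Upsilon$ epochs, together with oracle lists $\mathcal R^*_1,\dots,\mathcal R^*_n$ that change at most $S-1$ times. The regret is
$$R(n)=\sum_{t=1}^n\mathbb E\big[r(\mathcal R^*_t,\alpha_t)-r(\mathcal R_t,\alpha_t)\big].$$
The minimax regret $V(n,\Upsilon,S)$ is the infimum over policies of the supremum of $R(n)$ over these instances.

An instance is *exact* if $\mathcal R^*_t$ maximizes $r(\cdot,\alpha_t)$ for every $t$. On exact instances, $R(n)$ is the dynamic regret of Li and de Rijke, and $S=\Upsilon$ gives their whole problem. Our upper bound holds for all instances. Our lower bounds use only exact ones.

### 3.2 Algorithm

CascadeStay draws a set $B$ and keeps it until the first step without a click. We call this period a *streak*.

To see why this helps, suppose that $\alpha$ is constant with entries below one. A streak loses exactly one click and has expected length $1/(1-r(B,\alpha))$. With $w(a)=-\ln(1-\alpha(a))$, its expected regret is
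$$1-\frac{1-r(\mathcal R^*,\alpha)}{1-r(B,\alpha)}\ \le\ \sum_{a\in\mathcal R^*}w(a)-\sum_{a\in B}w(a).$$
So the problem becomes linear when time is counted in streaks. Moreover, if $G$ is the number of clicks on $a$ before $a$ is first examined and passed over, then $\mathbb E[H_G]=w(a)$. The algorithm orders the list so as to collect these counts quickly, and truncates them to limit the effect of a breakpoint.

For positive vectors, let $\Psi(u,x)=\sum_a\big(u(a)\ln\frac{u(a)}{x(a)}-u(a)+x(a)\big)$.

**Algorithm 1 (CascadeStay).** The inputs are $\gamma\in(0,1/2]$ and an integer $\tau\ge2$. Set
$$H=H_\tau,\qquad\beta=\frac{\gamma K}{L},\qquad\eta=\frac\beta H,\qquad\mathcal X=\Big\{x\in[\beta,1]^L:\sum_ax(a)=K\Big\}.$$
Start from $x\equiv K/L$ and repeat:

1. *Draw.* Draw a $K$-set $B$ with $P(a\in B)=x(a)$ by pivotal sampling (Appendix A.1). Mark its items *open* and set their counters $G(a)$ to zero.
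2. *Stay.* At each step, show the open items of $B$ in increasing order of index, followed by its closed items. Close every open item that is examined and not clicked. If an open item is clicked, add one to its counter. Stop after the first step without a click, or after step $n$.
3. *Credit.* Set $Y(a)=H_{G(a)\wedge\tau}$ if $a\in B$ and $\prod_{b\in B,\,b<a}(1+G(b))\le\tau^2$. Otherwise set $Y(a)=0$.
4. *Update.* Set $g(a)=Y(a)/x(a)$ and $\tilde x(a)=x(a)e^{\eta g(a)}$. Replace $x$ by $\arg\min_{u\in\mathcal X}\Psi(u,\tilde x)$.

The projection rescales $\tilde x$ and clips it to $[\beta,1]$. It takes $O(L\ln L)$ operations by sorting.

## 4 Analysis

We state the upper bound, prove the lower bound, and then compare the two.

### 4.1 Regret Upper Bound

**Theorem 1.** *For all $K\le L$ and every $(\Upsilon,S)$-instance, CascadeStay satisfies*
$$R(n)\le2\gamma n+\frac{2SLH}{\gamma}\ln\frac{L}{\gamma K}+24H\Upsilon+\frac{14Hn}{\tau}.\tag{1}$$
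*With $\tau=\lceil2n/\Upsilon\rceil$ and $\gamma=\frac12\wedge\sqrt{SLH\ln(n)/n}$,*
$$R(n)\le4\sqrt{SLnH\ln n}+31H\Upsilon,\qquad H\le1+\ln\frac{3n}{\Upsilon}.\tag{2}$$

The proof has four steps, which are carried out in Appendix A.2. It replaces $-\ln(1-y)$ by the partial sums $h_m(y)=\sum_{j=1}^my^j/j$.

*Step 1.* If a streak starts $D$ steps before a change, we bound its regret by a difference of two values of $h_D$, plus the probability that it survives those steps.

*Step 2.* We bound the credit of the drawn set from above.

*Step 3.* We bound the importance-weighted credit of the oracle list from below. Negative dependence lets us charge the error to the streaks that actually occur, even if the oracle's items are seldom drawn.

*Step 4.* The errors add up to $O(H)$ per change, and mirror descent controls the credits.

### 4.2 Regret Lower Bound

Our instance is quiet at most steps: all items are equally attractive. Occasionally it has a *burst* of one step, in which a hidden list is certain to be clicked. Bursts are nearly indistinguishable from quiet steps unless much of the hidden list is shown at once.

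**Theorem 2.** *Let $2\le d\le K\le L/4$, with $d$ an integer. For every policy there is an exact $(\Upsilon,S)$-instance on which*
$$R(n)\ge\frac1{500}\max\Big\{n\wedge\sqrt{SLn},\ \ 4^{-d}\Big(\Upsilon\wedge\sqrt{Sn(L/K)^d}\Big)\Big\}.\tag{3}$$
*This holds even if the policy sees the attraction indicators of all listed items.*

*Proof.* Form $S$ segments of length $T=\lfloor n/S\rfloor\ge n/(2S)$. Any remaining steps repeat the last attraction vector and oracle list, and contribute nonnegative regret. We draw the segments independently at random and bound the average regret. Some realization then attains the bound.

Earlier segments only supply the policy with independent randomness. We may therefore study one segment and, by conditioning, a deterministic policy.

Steps 1–3 prove the second term of (3) when $\Upsilon\ge3S$, and Step 4 proves the first. If $\Upsilon<3S$, the first term is the larger one, since $n\wedge\sqrt{SLn}\ge S$.

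*Step 1: the instance.* Put
$$k=\Big\lfloor\frac Kd\Big\rfloor,\quad p=1-2^{-1/k},\quad N=\Big(\frac LK\Big)^d,\quad J=\Big\lfloor\frac{\Upsilon}{3S}\Big\rfloor,\quad\varepsilon=\frac{J}{8T}\wedge\sqrt{\frac{N}{8T}}.$$
Then $\Upsilon/(6S)\le J\le T$ and $\varepsilon\le1/8$.

Draw disjoint $k$-sets $\theta=(\theta_1,\dots,\theta_d)$ uniformly at random. Let $Q$ be the product Bernoulli$(p)$ law on $\{0,1\}^L$. Define $\chi_j(z)=1$ if $z$ vanishes on $\theta_j$, and $\chi_j(z)=-1$ otherwise. Under $Q$, these are independent fair signs. With $\chi=\prod_j\chi_j$, the measure $Q_\theta=(1-\chi)Q$ is a probability law. Every vector in its support has a one in $\bigcup_j\theta_j$.

Each step is independently a burst with probability $\varepsilon$, until $J$ bursts have occurred. In a burst, $\alpha_t$ is a fresh draw from $Q_\theta$. At all other steps, $\alpha_t\equiv p$.

The oracle uses a fixed list containing $\bigcup_j\theta_j$. This list has reward one in a burst, and all lists tie at quiet steps. Hence the instance is exact. The segments together have at most $S(2J+1)\le\Upsilon$ epochs.

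*Step 2: one list.* For a list $\mathcal R$, define
$$f_j=2^{|\mathcal R\cap\theta_j|/k}-1,\qquad\varphi_\theta(\mathcal R)=\prod_{j=1}^df_j\in[0,1].$$
Write $z_{\mathcal R}$ for the restriction of $z$ to $\mathcal R$. The conditional expectation $\mathbb E_Q[\chi_j\mid z_{\mathcal R}]$ equals $f_j$ if $z$ vanishes on $\mathcal R\cap\theta_j$, which has probability $1/(1+f_j)$. Otherwise it equals $-1$. Its mean is zero and its second moment is $f_j$. By independence, $M_{\mathcal R}=\mathbb E_Q[\chi\mid z_{\mathcal R}]$ satisfies
$$\mathbb E_Q[M_{\mathcal R}]=0,\qquad\mathbb E_Q[M_{\mathcal R}^2]=\varphi_\theta(\mathcal R).\tag{4}$$
Also $M_{\mathcal R}=\varphi_\theta(\mathcal R)$ when $z_{\mathcal R}=0$. Since $K/k\le2d$, the expected regret of $\mathcal R$ in a burst is
$$Q_\theta(z_{\mathcal R}=0)=2^{-K/k}\big(1-\varphi_\theta(\mathcal R)\big)\ge4^{-d}\big(1-\varphi_\theta(\mathcal R)\big).\tag{5}$$
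By convexity, $f_j\le|\mathcal R\cap\theta_j|/k$. The mean over $\theta$ of the product of these fractions is the probability that $d$ uniformly random distinct items all lie in $\mathcal R$. Thus
$$\mathbb E_\theta[\varphi_\theta(\mathcal R)]\le1/N\le1/4.\tag{6}$$

*Step 3: the list stays hidden.* First ignore the cap $J$. Given $\theta$, the indicator vectors are then independent with law $(1-\varepsilon\chi)Q$. Let $P_\theta$ be the law of the observed history. Let $P_0$ be its law when all steps are quiet.

We use the chain rule, (4), and the inequality $-\ln(1-y)\le y+y^2$ for $|y|\le1/2$. They give
$$D_{KL}(P_0\|P_\theta)\le\varepsilon^2\sum_{t=1}^T\mathbb E_{P_0}[\varphi_\theta(\mathcal R_t)].$$
By (6), the average of this over $\theta$ is at most $\varepsilon^2T/N\le1/8$. Pinsker's and Jensen's inequalities bound the average total variation distance by $1/4$. Using (6) again,
$$\mathbb E_\theta\,\mathbb E_{P_\theta}[\varphi_\theta(\mathcal R_t)]\le1/2\quad\text{for every }t.$$
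The capped and uncapped processes agree through step $t$ if fewer than $J$ bursts precede $t$. By Markov's inequality, this fails with probability at most $\varepsilon T/J\le1/8$. By (5), each step of the capped process therefore has expected regret at least $\varepsilon4^{-d}(1-\frac12-\frac18)$. The total over all segments is at least
$$\frac38\,4^{-d}S\varepsilon T\ge\frac38\,4^{-d}\Big(\frac\Upsilon{48}\wedge\frac{\sqrt{SnN}}4\Big)\ge\frac{4^{-d}}{128}\big(\Upsilon\wedge\sqrt{SnN}\big).$$

*Step 4: the stationary term.* For one segment this is the rate of Vial et al. [2022]. We include a short proof.

Now put $p=1/(4K)$ and $\delta=\frac14(1\wedge\sqrt{L/T})$. Each item is independently *good* with probability $\rho=K/L\le1/4$. Throughout the segment, good items have attraction probability $(1+\delta)p$ and the others have $p$. The oracle uses an optimal list. If $X$ items are good, it shows on average
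$$\mathbb E[X\wedge K]\ge K\,\mathbb E\big[1-(1-1/K)^X\big]=K\big(1-(1-1/L)^L\big)\ge(1-1/e)K$$
good items.

Let $u_a$ be the expected number of displays of $a$, given that $a$ is not good. Then $\sum_au_a\le KT/(1-\rho)\le4KT/3$. One display has divergence $D_{KL}(p\,\|\,(1+\delta)p)\le2\delta^2p=\delta^2/(2K)$. Append the types of the other items to the history, and apply the chain rule and Pinsker's inequality. Given that $a$ is good, its expected number of displays is at most $u_a+\frac12T\delta\sqrt{u_a/K}$.

Multiply by $\rho$, sum over $a$, and apply Cauchy–Schwarz. The expected number of displays of good items is at most
$$KT\Big(\frac13+\delta\sqrt{\frac T{3L}}\Big)\le0.48\,KT.$$
This is at least $0.15KT$ fewer than the oracle's. Each missing good item costs at least $\delta p(1-2p)^{K-1}\ge\delta/(8K)$. The total regret is thus at least $0.15\,ST\delta/8\ge(n\wedge\sqrt{SLn})/500$. ∎

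### 4.3 Discussion

**Corollary 3.** *Let $2\le K\le L/4$, and put $U=n\wedge(\sqrt{SLn}+\Upsilon)$. There is an absolute constant $C$, and a constant $c_K>0$ depending only on $K$, such that*
$$c_K\big(U\wedge\sqrt{SL^Kn}\big)\le V(n,\Upsilon,S)\le C\big(U\wedge\sqrt{SL^Kn}\big)\ln n.$$
*If $n\le(L/K)^d$ for an integer $2\le d\le K$, then also*
$$\frac{4^{-d}}{1000}\,U\le V(n,\Upsilon,S)\le CU\ln n.$$
*Both statements remain true if only exact instances are allowed.*

*Proof.* Theorem 1 gives the upper bound $CU\ln n$. On $A$ arms with rewards in $[0,1]$, Exp3.S has expected regret $O(\sqrt{SAn\ln(An)})$ against every arm sequence with at most $S-1$ changes [Auer et al., 2002, Section 8]. Take $A=\binom LK$. This bound is needed only when $L^K\le n$, and then $\ln(An)\le2\ln n$.

The first lower bound is (3) with $d=K$. For the second, note that $\sqrt{Sn(L/K)^d}\ge n\ge\Upsilon$. ∎

For $K=1$, Exp3.S and Step 4 give the first statement too. The rate then reduces to $n\wedge\sqrt{SLn}$, and $\Upsilon$ plays no role.

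For fixed $K\ge2$ there are three regimes, up to logarithms. The first $\sqrt{SLn}$ breakpoints are free. Each further breakpoint costs a constant, independent of $L$ and $n$. The cost stops growing at $\sqrt{SL^Kn}$. In particular, a bound that is independent of $\Upsilon$ is essentially no better than treating all lists as separate arms.

The condition for sublinear regret has no logarithmic slack. Let $K\ge2$, $S=1$ and $L\ln^2n\ll n\le(L/K)^2$. By (2) and (3), regret $o(n)$ is attainable if and only if the mean epoch length $n/\Upsilon$ tends to infinity. It may do so arbitrarily slowly, so a typical epoch can be far too short to show each item once.

CascadeStay need not know $\Upsilon$. With $\tau=n$ and the same formula for $\gamma$, the bound is still $O((\sqrt{SLn}+\Upsilon)\ln n)$.

Attraction probabilities equal to one serve to make the burst instance exact. If exactness is not required, take $d=K$ and use $\alpha_t=\frac14+\frac12z$ in bursts, with $z\sim Q_\theta$. The uncapped indicators then have law $(1-2^{-K}\varepsilon\chi)Q$, and every other set has expected regret $4^{-K}$ per burst. Step 3 applies unchanged, with all probabilities in $[1/4,3/4]$.

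## 5 An Example for Softmax Policies

CascadeStay reacts to a single missed click. We now show that policies that react slowly cannot attain its bound.

Suppose that a policy draws $\mathcal R_t$ from a distribution $\pi_t$ determined by its past. It may restart at steps fixed in advance, at which $\pi_t$ is reset to a fixed distribution. We call it *$\kappa$-slow* if, at all other steps, the total variation distance between $\pi_{t-1}$ and $\pi_t$ is at most $\kappa$.

Exp3 on $A$ arms is $(2/A)$-slow. Indeed, an arm played with probability $q$ has its weight multiplied by at most $1+2/(Aq)$, so its probability grows by at most $2/A$. The same holds for the restarted version of Besbes et al. [2014], to which Li and de Rijke point. RankedExp3 [Radlinski et al., 2008] runs $K$ copies on $L$ arms. With a fixed rule for duplicates, it is $(2K/L)$-slow.

**Theorem 4.** *Let $K\ge2$, $\kappa>0$ and*
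$$m=\Big\lfloor\frac{L}{4K\Upsilon^{1/K}}\wedge\frac{1}{2^{K+2}\kappa}\Big\rfloor.$$
*For every $\kappa$-slow policy there is an exact $(\Upsilon,1)$-instance with $R(n)\ge2^{-K-1}(n\wedge\Upsilon m)$.*

*Proof.* Assume $m\ge1$. Divide the first $n'=n\wedge\Upsilon m$ steps into at most $\Upsilon$ intervals of length at most $m$. After step $n'$, nothing changes.

Draw a uniform $K$-set $\theta$. Under $P_\theta$, each interval receives an independent attraction vector, uniform among the vectors in $\{0,1\}^L$ whose sum over $\theta$ is odd. The list $\theta$ always has reward one. Under $P_0$, the vectors are uniform on $\{0,1\}^L$.

Fix $t\le n'$. Let $s$ be the start of its interval, or the last restart up to $t$ if that is later. Under $P_0$, the distribution $\pi_s$ is independent of $\alpha_t$, and $\pi_t$ is within distance $m\kappa$ of it. Hence
$$P_0(\text{no click at }t)\ge2^{-K}-m\kappa\ge\tfrac34\,2^{-K}.$$

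Let a history record the first $n'$ lists and the attraction probabilities of their items. Say that it *exposes* $\theta$ if all items of $\theta$ are listed within one interval, not necessarily together. Under $P_\theta$, any set of coordinates that does not contain $\theta$ is uniform. So a history that does not expose $\theta$ has the same probability under $P_0$ and $P_\theta$.

At most $Km$ items are listed in an interval. Therefore
$$\mathbb E_\theta\,P_0(\theta\text{ is exposed})\le\Upsilon\binom{Km}K\Big/\binom LK\le\Upsilon\Big(\frac{Km}L\Big)^K\le4^{-K}.$$
It follows that $\mathbb E_\theta P_\theta(\text{no click at }t)\ge\frac342^{-K}-4^{-K}\ge2^{-K-1}$. Sum over $t\le n'$ and fix a realization. ∎

For fixed $K$, large $L$ and $\Upsilon\le(L/4K)^K$, the softmax policies above therefore have regret $\Omega(n\wedge L\Upsilon^{1-1/K})$.

For example, take $K=2$, $S=1$, $\Upsilon=L$ and $n=L\lfloor\sqrt L/8\rfloor$. These policies have regret $\Omega(n)$, and the earlier rates $\sqrt{\Upsilon Ln}$ and $\sqrt{L^Kn}$ both exceed $n$. CascadeStay has regret $O(n^{5/6}\ln n)$. It achieves this without having to find the list that is always optimal. By the exposure bound, no policy shows that list even once with probability above $1/16$.

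## 6 Related Work

For stationary cascading bandits, Vial et al. [2022] showed that the minimax regret is $\sqrt{Ln}$ up to logarithms. For abruptly changing environments, Wang et al. [2019] obtained order $\sqrt{\Upsilon Ln\ln n}$ by change detection. Their bound has gap-dependent constants and assumes long epochs. They also gave a lower bound of order $\sqrt{\Upsilon Ln}$, in which the best item changes at the breakpoints. Chen et al. [2021a] analyzed sliding windows for general triggered arms. These works do not separate $S$ from $\Upsilon$. Theorem 1 recovers $\sqrt{\Upsilon Ln}$ at $S=\Upsilon$, up to a logarithm, and improves on it when $S$ is much smaller.

For a single position, changes that preserve the best arm are known to be free, even when the number of best-arm changes is unknown [Suk and Kpotufe, 2022; Abbasi-Yadkori et al., 2023]. Theorem 2 shows that this does not extend to optimal lists.

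The closest lower bound is due to Chen et al. [2021b]. For adversarial combinatorial bandits with non-polynomial rewards, they proved the rate $\sqrt{L^Kn}$, with unspecified dependence on $K$. The idea of occasionally replacing a constant vector by a random one that is informative only on a hidden set is theirs. Our instance adds a breakpoint budget and withstands item-level feedback. It also keeps the hidden list optimal at every step, and has constants independent of $K$ for fixed $d$.

Efficient methods for arbitrary changes compete with a $1-1/e$ fraction of the best list's reward [Radlinski et al., 2008]. This includes methods based on convex relaxation and dependent rounding [Si Salem et al., 2024], and it reflects the hardness of maximum coverage [Feige, 1998]. Theorem 1 removes that factor once the mean epoch length grows.

CascadeStay is built from known parts. Staying until a failure goes back to Robbins [1952], and Agrawal et al. [2019] repeat an assortment until a non-purchase to obtain geometric counts. Estimating a log-probability by a harmonic number is classical in inverse binomial sampling [DeGroot, 1959]. The update follows Exp3 with multiple plays [Uchiya et al., 2010], with projections for tracking [Herbster and Warmuth, 2001]. Pivotal sampling is due to Deville and Tillé [1998], and stronger forms of Lemma 5 are known [Dubhashi et al., 2007]. What we add is the reduction of switching regret to a linear problem over streaks, at logarithmic cost per breakpoint.

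## 7 Conclusion

We have determined, for fixed $K$ and up to a logarithm, what breakpoints cost when the benchmark list rarely changes. They cannot be dropped from the bound without paying for all lists, but they enter only additively. Standard softmax policies do not reach this limit.

Three questions remain. We do not know whether the factor $\ln(n/\Upsilon)$ per breakpoint is necessary. Our tuning uses $S$. Finally, when $K$ grows and $n$ is superpolynomial in $L/K$, the bounds can differ by more than a logarithm.

## A Proofs

### A.1 Auxiliary Lemmas

Pivotal sampling rounds a vector $x\in[0,1]^L$ with integer sum to $X\in\{0,1\}^L$, and returns $B=\{a:X_a=1\}$. If $L=1$, it sets $X=x$. Otherwise let $s=x(1)+x(2)$, and use an independent coin as follows.

- If $s\le1$, recursively round $(s,x(3),\dots)$ to $(Z,X_3,\dots)$. Set $(X_1,X_2)=(Z,0)$ with probability $x(1)/s$, and $(0,Z)$ otherwise.
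- If $s>1$, recursively round $(s-1,x(3),\dots)$ to $(Z,X_3,\dots)$. Set $(X_1,X_2)=(1,Z)$ with probability $(1-x(2))/(2-s)$, and $(Z,1)$ otherwise.

When $s\in\{0,2\}$, the two outcomes coincide. By induction, the sum is preserved and $\mathbb E[X]=x$.

**Lemma 5.** *If $f$ is a nonincreasing set function and $x(a)>0$, then*
$$\mathbb E[f(B\setminus\{a\})\mid a\in B]\ge\mathbb E[f(B)].$$

*Proof.* Since $f(B\setminus\{a\})\ge f(B)$, it suffices to prove $\mathrm{Cov}(X_a,F)\ge0$ for every nonincreasing function $F$ of the other coordinates. We use induction on $L$ and condition on the coin. The case $L=1$ is trivial.

If $a\ge3$, then $F$ is nonincreasing in $Z$ and the remaining coordinates. The conditional covariance is nonnegative by induction, and the conditional mean of $X_a$ does not depend on the coin.

If $a=1$, then either $X_1$ is constant, or $X_1=Z$ and $X_2$ is constant. The conditional covariance is again nonnegative. The first outcome of the coin makes $X_1$ no smaller and $X_2$ no larger than the second does. So the conditional means of $X_1$ and $F$ also have nonnegative covariance. The case $a=2$ is symmetric. ∎

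Recall that $h_m(y)=\sum_{j=1}^my^j/j$. Thus $h_0=0$ and $h_\infty(y)=-\ln(1-y)$.

**Lemma 6.** *For every integer $m\ge0$:*

(a) $h_m(r(\mathcal R,\alpha))\le\sum_{a\in\mathcal R}h_m(\alpha(a))$;

(b) $c\wedge h_\infty(y)\le h_m(y)+cy^m$ *for $c\ge0$ and $y\in[0,1]$.*

*Proof.* Both claims are trivial for $m=0$.

(a) The function $w\mapsto h_m(1-e^{-w})$ vanishes at zero and has the nonincreasing derivative $1-(1-e^{-w})^m$. It is therefore subadditive. Apply this to the numbers $-\ln(1-\alpha(a))$, and use continuity if some $\alpha(a)=1$.

(b) The case $y=1$ is immediate. For $y<1$, we have $\sum_{j>m}y^j/j\le y^mh_\infty(y)$. Hence
$$h_m(y)+cy^m\ge(1-y^m)h_\infty(y)+y^mc\ge c\wedge h_\infty(y).\qquad∎$$

**Lemma 7.** *The total credit $\sum_aY(a)$ is at most $4H$ in each streak. Its sum over all streaks is at most $n$.*

*Proof.* Since $1/j\le\log_2(1+1/j)$, we have $H_G\le\log_2(1+G)$. The last item with positive credit receives at most $H$. By the credit rule, the items before it receive at most $2\log_2\tau\le3H$ in total. For the second claim, $Y(a)\le G(a)$, and each step increases at most one counter. ∎

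### A.2 Proof of Theorem 1

Cut $[n]$ into *pieces* at the breakpoints, at the changes of the oracle list, and after every $\tau$ steps. There are $M\le2\Upsilon+n/\tau$ pieces.

In Steps 1–3 we fix a streak and condition on the history before its set $B$ is drawn. Let $D\in[\tau]$ be the number of steps left in the current piece, including the streak's first step. Let $\alpha$ and $\mathcal R^*$ be the attraction vector and oracle list of that piece. Write $r^*=r(\mathcal R^*,\alpha)$ and $r_B=r(B,\alpha)$.

Let $\ell$ be the length of the streak. Let $\Gamma$ be the sum of $r(\mathcal R^*_t,\alpha_t)-r(B,\alpha_t)$ over its steps. Let $O$ be the event that it begins with $D$ clicks, so that $P(O\mid B)=r_B^D$.

We realize the first $D$ steps as follows. Give every item $a\in[L]$ an independent sequence of Bernoulli$(\alpha(a))$ variables, independent of $B$. While $a$ is open, its successive examinations read this sequence. All other examinations use fresh randomness.

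Let $\tilde G(a)$ be the number of ones before the first zero in the sequence of $a$, possibly infinite. Then $P(\tilde G(a)\ge j)=\alpha(a)^j$, so
$$\mathbb E[H_{\tilde G(a)\wedge m}]=h_m(\alpha(a))\quad\text{for }0\le m\le\infty.\tag{7}$$
By the ordering rule, the streak starts with $\tilde G(b)$ clicks on each $b\in B$ in turn, in order of index, for as long as these fit in $D$ steps.

*Step 1: the regret of the streak.* Given $B$, the expected regret in the first $D$ steps is
$$(r^*-r_B)\sum_{j=0}^{D-1}r_B^j=(r^*-r_B)\,h_D'(r_B)\le h_D(r^*)-h_D(r_B),$$
by convexity of $h_D$. The regret at any later step is at most the conditional probability of no click at that step. The streak has at most one later step without a click, and has one only on $O$. Thus
$$\mathbb E[\Gamma]\le h_D(r^*)-\mathbb E[h_D(r_B)]+P(O).\tag{8}$$

*Step 2: the credit of the drawn set.* Outside $O$, every item of $B$ is closed within $D$ steps, so $G=\tilde G$ on $B$. Note that $\sum_{a\in B}h_\infty(\alpha(a))=h_\infty(r_B)$. Splitting on $O$ and using (7) and Lemma 7,
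$$\mathbb E\Big[\sum_aY(a)\,\Big|\,B\Big]\le\big(4H\wedge h_\infty(r_B)\big)+4Hr_B^D.$$
Lemma 6(b) now gives
$$\mathbb E\Big[\sum_aY(a)\Big]\le\mathbb E[h_D(r_B)]+8H\,P(O).\tag{9}$$

*Step 3: the credit of the oracle list.* For $C\subseteq[L]$, define
$$\Pi(C)=\prod_{b\in C}(1+\tilde G(b)),\qquad\mu(C)=\Big(D-\sum_{b\in C}\tilde G(b)\Big)_+\mathbf 1\{\Pi(C)\le\tau^2\}.$$
The function $\mu$ is nonincreasing in $C$.

Let $a\in B$ and $C=\{b\in B:b<a\}$. Suppose that $\mu(C)>0$. Then the items of $C$ are closed within $D$ steps with counters $\tilde G$, so $a$ passes the test in the credit rule. Also $G(a)\ge\tilde G(a)\wedge\mu(C)$ and $\mu(C)\le\tau$. Hence
$$Y(a)\ge H_{\tilde G(a)\wedge\mu(C)}\ge H_{\tilde G(a)\wedge\mu(B\setminus\{a\})}.$$
This also holds trivially if $\mu(C)=0$.

For a fixed set $C$, put $f_a(C)=\mathbb E[h_{\mu(C)}(\alpha(a))]$. This is nonincreasing in $C$. Given $B$, the variables $\tilde G(a)$ and $\mu(B\setminus\{a\})$ are independent. By (7) and Lemma 5,
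$$\mathbb E[g(a)]=\mathbb E[Y(a)\mid a\in B]\ge\mathbb E[f_a(B\setminus\{a\})\mid a\in B]\ge\mathbb E[h_{\mu(B)}(\alpha(a))].$$
Write $g(\mathcal R^*)=\sum_{a\in\mathcal R^*}g(a)$. Summing and applying Lemma 6(a),
$$\mathbb E[g(\mathcal R^*)]\ge\mathbb E[h_{\mu(B)}(r^*)]\ge h_D(r^*)-\mathbb E[H_D-H_{\mu(B)}].\tag{10}$$
Since $\ell\ge D\wedge\sum_{b\in B}\tilde G(b)$,
$$H_D-H_{\mu(B)}\le H_D-H_{(D-\ell)_+}+H\,\mathbf 1\{\Pi(B)>\tau^2\}.\tag{11}$$

If $1-r_B\ge1/(2\tau)$, then $\mathbb E[\Pi(B)\mid B]=1/(1-r_B)\le2\tau$. Markov's inequality gives $P(\Pi(B)>\tau^2\mid B)\le2/\tau$. Otherwise $r_B^D\ge1-D/(2\tau)\ge1/2$, and this probability is at most $2P(O\mid B)$. Therefore
$$P(\Pi(B)>\tau^2)\le2/\tau+2P(O).\tag{12}$$

*Step 4: summing over streaks.* Combining (8)–(12) and using $H\ge1$,
$$\mathbb E[\Gamma]\le\mathbb E\Big[g(\mathcal R^*)-\sum_aY(a)+11H\,\mathbf 1_O+\big(H_D-H_{(D-\ell)_+}\big)\Big]+\frac{2H}\tau.$$
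There are at most $n$ streaks, and whether streak $i$ occurs is determined by the history before it. So we may sum this inequality over streaks.

Among the streaks that start in one piece, at most one has the event $O$. Their terms $H_D-H_{(D-\ell)_+}$ telescope to at most $H$. Indexing streaks by $i$, and writing $\mathcal R^*_{(i)}$ for the oracle list at the start of streak $i$,
$$R(n)\le\mathbb E\Big[\sum_i\Big(g_i(\mathcal R^*_{(i)})-\sum_aY_i(a)\Big)\Big]+12HM+\frac{2Hn}\tau.\tag{13}$$

We bound the remaining sum pathwise. We have $0\le\eta g_i(a)\le\eta H/\beta=1$ and $x_i(a)g_i(a)^2\le Hg_i(a)$. Use $e^y\le1+y+y^2$ on $[0,1]$ and the Pythagorean inequality for the projection. For every $u\in\mathcal X$,
$$\Psi(u,x_{i+1})\le\Psi(u,\tilde x_i)\le\Psi(u,x_i)-\eta\langle g_i,u-x_i\rangle+\eta\beta\sum_ag_i(a).$$
Take $u_i=(1-\gamma)\mathbf 1_{\mathcal R^*_{(i)}}+\beta\mathbf 1$, which lies in $\mathcal X$. Its uniform part cancels the last term, leaving
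$$(1-\gamma)\,g_i(\mathcal R^*_{(i)})-\sum_aY_i(a)\le\frac{\Psi(u_i,x_i)-\Psi(u_i,x_{i+1})}\eta.$$
On $\mathcal X\times\mathcal X$ we have $0\le\Psi\le K\ln(1/\beta)$. The vector $u_i$ changes at most $S-1$ times. So the right-hand sides sum to at most
$$\frac{SK\ln(1/\beta)}{\eta}=\frac{SLH}{\gamma}\ln\frac{L}{\gamma K}.$$
By Lemma 7 and $\gamma\le1/2$, the sum in (13) is at most $2\gamma n+\frac{2SLH}\gamma\ln\frac L{\gamma K}$. With $M\le2\Upsilon+n/\tau$, this proves (1).

For (2), let $\gamma_0=\sqrt{SLH\ln(n)/n}$. If $\gamma_0>1/2$, the claim follows from $R(n)\le n$. Otherwise, since $H\ln n\ge1$, we have $L\le n$ and $L/(\gamma_0K)\le\sqrt{Ln}\le n$. The first two terms of (1) then total at most $4\sqrt{SLnH\ln n}$. The last two total at most $31H\Upsilon$, because $n/\tau\le\Upsilon/2$. Finally, $\tau\le3n/\Upsilon$ gives the bound on $H$. ∎
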